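# How Many Realizations Does Transform-Learning NMF Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Transform-learning nonnegative matrix factorization (TL-NMF) fits an orthogonal transform together with a low-rank variance model. Zhang, Soubies and Févotte compared it with joint-diagonalization followed by NMF (JD+NMF), and found numerically that the low-rank constraint helps when realizations are scarce. We show that the same constraint can destroy consistency. Let the number of frames grow while the number $S$ of realizations stays fixed. JD+NMF recovers every identifiable transform, even for $S=1$. To recover every transform whose variance profiles have separation $\Delta$, TL-NMF of rank $K\ge4$ needs $S$ of order $K/\Delta$, and this order suffices in any dimension. Below the threshold, we construct a Gaussian composite model of rank exactly $K$ in which, with limiting probability at least $0.49$, every global minimizer of TL-NMF has an atom more than $22^\circ$ away from all true atoms.

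**Index Terms**—Transform learning, nonnegative matrix factorization, joint-diagonalization, incidental parameters, lower bounds.

## I. Introduction

Consider $S$ independent realizations of a matrix $Y\in\mathbb R^{M\times N}$ drawn from the Gaussian composite model (GCM) [2]:

$$[\bar\Phi Y]_{in}\sim\mathcal N(0,\bar v_{in})\ \text{ independently},\qquad \bar V=\bar W\bar H .$$

The transform $\bar\Phi$ is orthogonal, and $\bar V$ has positive entries and nonnegative rank $\bar K$. We call the rows of a transform *atoms* and the columns of $Y$ *frames*. Let $\Sigma_{n,S}=S^{-1}\sum_s y_n^{(s)}y_n^{(s)\top}$, and let $u_n(\Phi)$ be the diagonal of $\Phi\Sigma_{n,S}\Phi^\top$. For a fixed $\epsilon_0>0$, TL-NMF [1], [3] minimizes

$$C_S(\Phi,W,H)=\sum_{i,n}\frac{u_{in}(\Phi)+\epsilon_0}{[WH]_{in}+\epsilon_0}+\log([WH]_{in}+\epsilon_0).$$

Here $\Phi$ is orthogonal, $H\in\mathbb R_+^{K\times N}$, and the columns of $W\in\mathbb R_+^{M\times K}$ sum to one. JD+NMF first minimizes the criterion of Pham and Cardoso [4],

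$$L_S(\Phi)=MN+\sum_{i,n}\log(u_{in}(\Phi)+\epsilon_0),$$

and then minimizes the Itakura–Saito divergence $I_S=C_S-L_S$ over $(W,H)$.

For $S=\infty$ and $K\ge\bar K$, TL-NMF identifies the row spaces of $\bar\Phi$ [5]. For finite $S$, Zhang, Soubies and Févotte [1, Theorem 4] bound the difference between the values of $I_S$ reached by the two methods. Their bound has order $MN(M+\log N)/S$ and requires $S\gtrsim M+\log N$. For small $S$, their experiments favor TL-NMF, and they attribute this to its rank constraint. Two questions follow.

- How far can the requirement on $S$ be lowered before the two methods learn different transforms?
- When they do learn different transforms, which one is right?

*Earlier Work.* The activations $H$ are incidental parameters in the sense of Neyman and Scott [6]. This concern led Dikmen and Févotte [7] to marginalize them in Itakura–Saito NMF with a fixed transform. JD has been analyzed for a fixed number of covariance matrices by Flury [8]. Bachoc et al. [9] prove consistency of a least-squares JD method for nonstationary signals. Bi et al. [10] obtain minimax rates for Gaussian source separation in terms of pairwise distances between variance profiles. To our knowledge, no earlier result establishes either consistency or inconsistency of the TL-NMF transform at fixed $S$.

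*Contributions and Outline.* Section II shows that JD+NMF is consistent for every $S\ge1$ (Proposition 1). Section III determines the corresponding threshold for TL-NMF. The main result is the lower bound (Theorem 1). Theorem 2 matches it up to an absolute constant, with no dependence on $M$ or on the dynamic range. Corollary 1 gives a lower bound on the gap studied in [1]. Section IV describes the example, and Section V discusses its scope. The longer proofs are in the appendices.

*Notations.* We write $|\cdot|$ for the Euclidean or Frobenius norm and $e_i$ for a coordinate vector. The variables $\xi,\xi',\xi_i$ have law $\chi_S^2/S$. Positive constants $c,C$ may change from line to line. We set

$$d(x)=x-\log x-1,\qquad \delta(x,y)=\frac{|x-y|}{x+y}=\tanh\big(\tfrac12|\log(x/y)|\big).$$

The function $\delta$ is a metric on $(0,\infty)$, and

$$d(x/y)\ge\tfrac12\delta(x,y)^2,\qquad \log\frac{x+y}{2\sqrt{xy}}\ge\tfrac12\delta(x,y)^2. \tag{1}$$

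## II. Preliminaries

### A. Definitions

A *model* consists of $\bar\Phi$ and a positive variance matrix with $P$ columns, where $P$ is arbitrary. We repeat these columns periodically and let $N\to\infty$ along multiples of $P$. All frames remain independent. The average over one period is denoted $\operatorname{av}_n$.

The *separation* of a model is

$$\min_{i\ne j}\ \operatorname{av}_n\,\delta(\bar v_{in}+\epsilon_0,\ \bar v_{jn}+\epsilon_0)^2\ \in[0,1).$$

It is positive exactly when the rows of $\bar V$ are distinct, that is, when the atoms are identifiable up to order and sign. The error of a transform with atoms $\phi_i$ is

$$\operatorname{err}(\Phi)=\max_i\min_j\arccos|\langle\phi_i,\bar\phi_j\rangle|.$$

Let $\Omega^*$ and $\Omega^\bullet$ be the solution sets of TL-NMF and JD+NMF. They are nonempty and compact [1, Theorem 1]. A method is *consistent* if the largest error over its solution set tends to zero in probability.

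### B. Population Criteria

By rotating and rescaling the data, we assume in all proofs that $\bar\Phi=I$ and $\epsilon_0=1$. Define

$$D(u|v)=\sum_i d\Big(\frac{u_i+1}{v_i+1}\Big),\qquad \ell(u,v)=\sum_i\frac{u_i+1}{v_i+1}+\log(v_i+1),$$

so that $\ell(u,v)=M+\sum_i\log(u_i+1)+D(u|v)$. Put

$$f_W(u)=\min_{h\ge0}\ell(u,Wh),\qquad R(\Phi,W)=\operatorname{av}_n\mathbb E f_W(u_n(\Phi)).$$

With the strictly concave function $\varphi(v)=\mathbb E\log(1+v\xi)$, put

$$J_n(\Phi)=\sum_i\Big[\varphi\Big(\sum_j\phi_{ij}^2\bar v_{jn}\Big)-\sum_j\phi_{ij}^2\varphi(\bar v_{jn})\Big]. \tag{2}$$

Each bracket is nonnegative by Jensen's inequality.

**Lemma 1.** *The function $R$ is jointly continuous in $\Phi$, $W$ and $\bar V\ge0$. Almost surely, uniformly in $(\Phi,W)$,*

$$N^{-1}\min_HC_S\to R,\qquad N^{-1}\big(L_S(\Phi)-L_S(I)\big)\to\operatorname{av}_nJ_n(\Phi).$$

*Proof.* We have $M\le f_W(u)\le M+\|u\|_1$ and $\ell(u,Wh)\ge\log(1+\|h\|_1)$. The minimizing $h$ are therefore locally bounded, and $f_W(u)$ is continuous in $(W,u)$. Dominated convergence gives the first claim.

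The periods are i.i.d., the parameter set is compact, and both criteria are continuous with integrable envelopes. Hence the uniform law of large numbers [11] applies. The second limit is identified by noting that $u_{in}(\Phi)$ has the law of $\xi\sum_j\phi_{ij}^2\bar v_{jn}$. ∎

**Proposition 1.** *For every $S\ge1$, JD+NMF is consistent in every model with positive separation.*

*Proof.* By strict concavity, $\operatorname{av}_nJ_n(\Phi)=0$ requires rows $j$ and $j'$ of $\bar V$ to coincide whenever $\phi_{ij}\phi_{ij'}\ne0$. The minimizers are thus the signed permutation matrices. Apply Lemma 1. ∎

## III. The Consistency Threshold of TL-NMF

### A. Lower Bound

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon_0>0$, $K\ge4$, $0<\Delta\le c_0$, and*

$$1\le S\le c_0K/\Delta.$$

*Then there is a model with $M=K+1$, $\bar K=K$ and separation at least $\Delta$ such that*

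$$\liminf_{N\to\infty}\Pr\big(\operatorname{err}(\Phi)>22^\circ\text{ for all }(\Phi,W,H)\in\Omega^*\big)\ge0.49.$$

*Proof.* See Section IV and Appendices A and B. ∎

The model does not depend on $N$, the rank is correctly specified, and the statement concerns global minimizers. On the same data, JD+NMF recovers the transform by Proposition 1.

### B. Matching Upper Bound

**Theorem 2.** *There is an absolute constant $C_0$ such that TL-NMF is consistent in every model with $\bar K\le K$ and separation at least $\Delta>0$, provided that*

$$S\ge C_0K/\Delta.$$

*Proof.* See Appendix C. ∎

Let $S^\star(K,\Delta)$ be the least $S_0$ such that, for all $S\ge S_0$, TL-NMF is consistent in all these models. For $K\ge4$ and $\Delta\le c_0$, the two theorems give

$$S^\star(K,\Delta)\asymp K/\Delta .$$

The analogous number for JD+NMF is $1$.

### C. Consequence for the Gap

The *inner gap* of [1] is $\min_{\Omega^\bullet}I_S-\max_{\Omega^*}I_S$. It is the smaller of the two gaps considered there. Under the hypothesis of Theorem 2, both gaps are $o_p(N)$ by Lemma 1.

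**Corollary 1.** *There is an absolute constant $c>0$ such that, for all $K\ge4$ and $S\ge1$, some identifiable model with $M=K+1$ and $\bar K=K$ satisfies*

$$\liminf_{N\to\infty}\Pr\Big(\min_{\Omega^\bullet}I_S-\max_{\Omega^*}I_S\ge cN\min\{1,M/S\}\Big)\ge0.49.$$

*Proof.* See Appendix B-D. ∎

Thus no bound of the form $N\cdot o(1/S)$ holds uniformly over identifiable models, even for $M=5$. This does not conflict with the $1/S^2$ decay observed in [1], where the model and $N$ are fixed while $S$ grows.

## IV. The Example

Set $m=K-1\ge3$, and label the $M=m+2$ coordinates $a,b,1,\dots,m$. Fix $\alpha\ge1$. Up to column normalization, $\bar W$ has two *pair* columns and $m-1$ *edge* columns:

$$\alpha\big((1\pm\beta)e_a+(1\mp\beta)e_b\big),\qquad \Lambda(e_k+e_{k+1}),\quad 1\le k<m.$$

A period contains two kinds of frames.

- A rational fraction $\rho$ are *pair frames*. One pair column has activation $1$ and all other columns have activation $0$. The two choices occur equally often.
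- The remaining frames are *chain frames*. The pair columns have activation $0$. The edge activations take each value in $\{0,1\}^{m-1}$ equally often.

Finally, we add $\eta\ge0$ to every activation. Both factors have rank $K$, so $\bar K=K$, and $\bar V$ is positive when $\eta>0$.

The constant $\beta\le1/6$ is fixed in Lemma 4 and depends only on $\alpha$. We set $c_0=\beta^2/4000$ and choose $\rho\in(4\Delta/\beta^2,\,5\Delta/\beta^2]$. Under the hypotheses of Theorem 1,

$$\rho\le\tfrac1{800}\min\{1,K/S\}. \tag{3}$$

We then take $\Lambda\geq 1$ large, and after that $\eta>0$ small. One may take $\alpha=1$. Any larger value also works, with a different $c_0$.

To check the separation, let $\eta=0$. The pair frames give rows $a,b$ a separation of at least $\rho\beta^2/4>\Delta$. For any other two rows, some edge contains one of them and not the other. In at least $1/8$ of the chain frames, the former is active and the latter is silent. Their separation is therefore at least $(1-\rho)/72>\Delta$. These inequalities persist for small $\eta$.

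The mechanism is as follows. The chain has $m$ rows but true rank $m-1$. Its silent entries constrain any good fit with $m-1$ columns so tightly that a residual of order $K/S$ per frame remains. With one more column, the identity dictionary fits the chain exactly, noise included. A single column is thus worth order $K/S$ to the chain, whereas it is worth $O(\rho)$ to the pair.

TL-NMF therefore takes a column away from the pair. A rank-one fit to the pair is isotropic in the limit, so sampling noise selects the orientation of its two atoms. This last effect resembles the behavior of eigenvectors of Tyler's estimator at tied eigenvalues [12]. Here, however, the model is identifiable and the estimator creates the tie.

## V. Discussion and Concluding Remarks

For long recordings, the number of realizations that guarantees agreement between the two transforms has order $K/\Delta$. When they disagree in this limit, it is JD+NMF that recovers the true transform. The advantage of TL-NMF reported in [1] was observed with $N<M$, and our results do not contradict it.

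The lower bound has three limitations. It does not cover $K\le3$. It uses nearly silent entries, below $\epsilon_0$, and a large dynamic range that we have not quantified. It also uses the exact symmetry between $a$ and $b$. At any given large $N$, the failure persists on an open set of parameters, because the law of the data is continuous in total variation. We do not know whether TL-NMF can be inconsistent on an open set.

## Appendix A: Fitting the Pair with One Column

In Appendices A and B, constants may depend on $K,S,\alpha,\beta,\rho$ unless stated otherwise. For $u\in\mathbb R^M$, write

$$p(u)=\frac{u_a+u_b}2,\qquad q(u)=\frac{u_a-u_b}2,\qquad z(u)=(p(u),u_1,\dots,u_m).$$

Let $\sigma(x)=x/(1+x)$.

**Lemma 2.** *Let $u_a,u_b\ge0$ with $p>0$. If $v,v'\in\mathbb R_+^2$ are multiples of one vector, then*

$$\ell((u_a,u_b),v)+\ell((u_b,u_a),v')\ge2\ell((u_a,u_b),(p,p)),$$

*with equality only if $v=v'=(p,p)$.*

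*Proof.* Let $\psi(t)=-t-\log(1-t)=\sum_{k\ge2}t^k/k$. For scalars,

$$\ell(u,x)=u+1-u\sigma(x)+\psi(\sigma(x)).$$

The couples $(v_a,v'_b)$ and $(v_b,v'_a)$ have the same geometric mean $g$. Denote their images under $\sigma$ by $(\sigma_1,\sigma_2)$ and $(\sigma_3,\sigma_4)$, ordered so that the first has the larger arithmetic mean $\bar\sigma$.

The function $y\mapsto\psi(\sigma(e^y))$ has derivative $\sigma(e^y)^2$ and is strictly convex. Hence $\psi(\sigma_3)+\psi(\sigma_4)\ge2\psi(\sigma(g))$, which also holds when $g=0$. The AM–GM inequality gives $\sigma(g)^2\ge\sigma_1\sigma_2$. Since $\psi(\sqrt{\cdot})$ is increasing and strictly convex,

$$\sum_{i=1}^4\psi(\sigma_i)\ge4\psi\Big(\tfrac12\sqrt{\sigma_1^2+\sigma_2^2+2\sigma(g)^2}\Big)\ge4\psi(\bar\sigma).$$

The total cost is therefore at least $4(p+1-p\bar\sigma+\psi(\bar\sigma))$. This expression is minimized only at $\bar\sigma=\sigma(p)$, where it equals the claimed bound. Equality forces $\sigma_1=\sigma_2=\sigma(g)=\sigma(p)$, and then $\sigma_3=\sigma_4=\sigma(p)$. ∎

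Since $M=K+1$, a full-rank dictionary spans a hyperplane. For $\nu=(s,\lambda)\in\mathbb R\times\mathbb R^m$, define

$$\mathcal H_\nu=\{v:q(v)=\langle\nu,z(v)\rangle\},\qquad G(\nu,u)=\inf\{\ell(u,v):v\in\mathcal H_\nu,\ v>-1\}.$$

If $W$ spans $\mathcal H_\nu$, then $f_W\ge G(\nu,\cdot)$.

For $|s|<1$, let $W_s$ have columns $\frac12((1+s)e_a+(1-s)e_b),e_1,\dots,e_m$. Replacing a negative activation of $W_s$ by zero lowers the cost. Thus $f_{W_s}=G((s,0),\cdot)$.

Below, "poly" denotes a quantity of the form $C(1+|u|)^C$.

**Lemma 3.** *Let $u\ge0$, $|\nu|\le1$ and $\tau=\langle\nu,z(u)\rangle$. Then $G(0,u)=M+2\log(p+1)+\sum_{j=1}^m\log(u_j+1)$, and*

$$\Big|G(\nu,u)-G(0,u)+\frac{2q\tau}{(p+1)^2}-Q(\nu,u)\Big|\le\mathrm{poly}\cdot|\nu|^3,$$

*where*

$$Q=\frac{\tau^2}{(p+1)^2}-\frac{q^2}{(p+1)^2}\Big(s-\frac{2\tau}{p+1}\Big)^2-\frac{2q^2}{(p+1)^4}\sum_j\lambda_j^2(u_j+1)^2.$$

*Proof.* Parametrize $v\in\mathcal H_\nu$ by $z'=z(v)=(p',v_1,\dots,v_m)$, and put $\tau'=\langle\nu,z'\rangle$. Rows $a,b$ contribute

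$$\frac{2(p+1)(p'+1)-2q\tau'}{(p'+1)^2-\tau'^2}+\log\big((p'+1)^2-\tau'^2\big).$$

For $\nu=0$ the minimizer is $z'=z(u)$, which gives $G(0,u)$.

Since $M\le G\le M+\|u\|_1$, the estimate is trivial unless $|\nu|\le1/\mathrm{poly}$, for a polynomial as large as we wish. In that case $z'=z(u)$ is feasible and has $D(u|v)\le C\log(2+|u|)$. At any better point, all entries of $z'+1$ lie in a fixed interval $[1/\mathrm{poly},\mathrm{poly}]$.

On this box, the objective for $\nu=0$ exceeds its minimum by at least $|z'-z(u)|^2/\mathrm{poly}$, by (1). The perturbation due to $\nu$ is $\mathrm{poly}\cdot|\nu|$-Lipschitz in $z'$. So a minimizer has $y=z'-z(u)$ of norm at most $\mathrm{poly}\cdot|\nu|$. For such $y=(y_0,\dots,y_m)$, Taylor's formula gives the objective, up to $\mathrm{poly}\cdot|\nu|^3$, as

$$G(0,u)+\frac{\tau^2-2q\tau+y_0^2}{(p+1)^2}+\sum_{j\ge1}\frac{y_j^2}{2(u_j+1)^2}-\frac{2q}{(p+1)^2}\Big[\Big(s-\frac{2\tau}{p+1}\Big)y_0+\sum_{j\ge1}\lambda_jy_j\Big].$$

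Minimizing over $y$ proves the claim. ∎

Let $O_\theta$ be the rotation with first row $(\cos\theta,\sin\theta)$. For a frame with empirical covariance $\Sigma$, put

$$\mathbf q=\big(\tfrac12(\Sigma_{aa}-\Sigma_{bb}),\,\Sigma_{ab}\big),\qquad c_\theta=(\cos2\theta,\sin2\theta).$$

Under the transform $O_\theta\oplus I$, the vector $z$ is unchanged and $q=\langle\mathbf q,c_\theta\rangle$. Also, $|\mathbf q|\le p$ because $\Sigma\succeq0$.

For a pair frame with $\eta=0$, write $\sigma=\sigma(p)$ and define

$$F=\mathbb E\Big[\sigma^2I-(1-2\sigma)^2\frac{\mathbf q\mathbf q^\top}{(p+1)^2}\Big],\qquad Z^\circ\sim\mathcal N\Big(0,\operatorname{Cov}\frac{p\,\mathbf q}{(p+1)^2}\Big).$$

Both are the same for the two types of pair frame. Moreover, $F\succeq4\mathbb E[\sigma^3(1-\sigma)]I\succ0$.

**Lemma 4.** *There is $\beta\in(0,1/6]$, depending only on $\alpha$, such that for all $S\ge1$,*

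$$\Pr\big(|[F^{-1}Z^\circ]_2|>|[F^{-1}Z^\circ]_1|\big)>0.49.$$

*Proof.* It suffices to show that the probability tends to $1/2$ along every sequence $(\beta,S)$ with $\beta\to0$. We may assume that $S$ is constant or tends to infinity.

If $S$ is constant, then $F$ and $\operatorname{Cov}Z^\circ$ converge to their values at $\beta=0$. By rotation invariance these are positive multiples of $I$.

If $S\to\infty$, then $F\to\sigma(\alpha)^2I$. The delta method gives $S\operatorname{Cov}Z^\circ\to\sigma(\alpha)^4I$. Convergence of the second moments is justified because $p\mathbf q/(p+1)^2$ is Lipschitz on $\{|\mathbf q|\le p\}$ and $\sqrt S(\Sigma-\mathbb E\Sigma)$ has bounded fourth moments. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

### A. Local Coordinates

We identify pairs $(\Phi,W)$ that differ by a common permutation of rows or by signs of atoms. A pair has *coordinates* $(\theta,X,\nu)$ if $W$ spans $\mathcal H_\nu$ and

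$$\Phi=\Phi_{\theta,X}:=(O_\theta\oplus I)e^X,$$

where $X$ is antisymmetric and $X_{ab}=0$. Write $r=|(X,\nu)|$. By the inverse function theorem, for every $r_0>0$ the pairs with $r<r_0$ form a neighborhood of those with $r=0$.

Expand $G(\nu,u_n(\Phi_{\theta,X}))$ to second order in $(X,\nu)$, using Lemma 3 and Taylor's formula. For $r\le1$, the remainder is at most $r^3$ times a polynomial in $|\Sigma_{n,S}|$. The terms without $\nu$ do not depend on $\theta$, since $G(0,u)$ depends only on $z(u)$. Two symmetries simplify the mean.

- Each term of degree one in $X$ contains one off-diagonal entry of $\Sigma_{n,S}$ involving a chain coordinate. Changing the sign of that coordinate shows that the term has mean zero.
- A quarter turn in the $(a,b)$ plane exchanges the two types of pair frame and preserves the law of each chain frame. It fixes $z$ and negates $q$. Hence the term linear in $\nu$ has mean zero over a period.

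The mean over a period is consequently

$$R(I,W_0)+\mathcal A(X)+\mathcal B_\theta(\nu)+O(r^3), \tag{4}$$

where the quadratic forms $\mathcal A$ and $\mathcal B_\theta$ are continuous in $(\theta,\eta)$.

When $\eta=0$, pair frames have $u_1=\dots=u_m=0$ at $X=0$, and chain frames have $p=q=0$. Thus

$$\mathcal B_\theta(\nu)=\rho s^2c_\theta^\top Fc_\theta-2\rho|\lambda|^2\,\mathbb E_{\rm pair}\frac{q^2}{(p+1)^4}+(1-\rho)\,\mathbb E_{\rm chain}\Big(\sum_j\lambda_ju_j\Big)^2. \tag{5}$$

The subscripts indicate averages over the corresponding frames. The last term is at least $c\Lambda^2|\lambda|^2$, by taking the variance in a frame with all edges active. So $\mathcal B_\theta$ is positive definite, uniformly in $\theta$, for large $\Lambda$.

### B. The Population Minimizers

**Lemma 5.** *Let $\eta=0$. For all large $\Lambda$, the form $\mathcal A$ is positive definite, and every minimizer of $R$ has coordinates $(\theta,0,0)$ for some $\theta$.*

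*Proof.* Constants in this proof do not depend on $\Lambda$. Decompose

$$R(\Phi,W)-R(I,W_0)=\mathcal P+\mathcal L+\mathcal I,$$

where $\mathcal P$ is the contribution of the pair frames, and

$$\mathcal L=\frac1P\sum_{n\text{ chain}}J_n(\Phi)\ge0,\qquad \mathcal I=\frac1P\sum_{n\text{ chain}}\mathbb E\min_{h\ge0}D(u_n(\Phi)|Wh)\ge0.$$

The function $\mathcal P$ is continuous and does not depend on $\Lambda$.

By (2), the expected cost of any frame is at least $M+\sum_j\varphi(\bar v_j)$. In a pair frame, $(I,W_0)$ exceeds this by

$$\mathbb E\log\frac{(p+1)^2}{(u_a+1)(u_b+1)}\le\mathbb E\log\frac{p^2}{u_au_b}\le-\log(1-\beta^2)-2\mathbb E\log\xi<3.$$

Here we used $-\mathbb E\log\xi\le-\mathbb E\log\chi_1^2<1.28$. Every minimizer therefore satisfies

$$\mathcal L+\mathcal I\le-\mathcal P\le3\rho. \tag{6}$$

Take minimizers along a sequence $\Lambda\to\infty$, converging to $(\Phi_\infty,W_\infty)$. By compactness, it suffices to show that $r=0$ eventually along every such sequence.

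*Step 1: the limiting transform.* We have $\varphi\ge0$, and $\varphi(v)=\log v+O(1)$ for $v\ge1$. Consider a frame in which only edge $k$ is active. The subtracted terms in (2) total $2\log\Lambda+O(1)$. Each row of $\Phi_\infty$ with a nonzero entry in column $k$ or $k+1$ adds $\log\Lambda+O(1)$.

By (6) there are at most two such rows, so these two columns span a coordinate plane. Since $m\ge3$, column $2$ spans the intersection of two coordinate planes and is a signed coordinate vector. By orthogonality, the same then holds for all chain columns. After relabeling, $\Phi_\infty=O_\theta\oplus I$.

*Step 2: the chain receives at least $m$ columns.* Realize each chain frame as $\sqrt\Lambda$ times a fixed Gaussian sample. Then $u(\Phi)/\Lambda\to u^\infty$, whose support is almost surely the set of active rows.

If $D(u|Wh)$ stays bounded along a subsequence, so does $h/\Lambda$. Any limit $h^\infty$ is such that $W_\infty h^\infty$ has the same support as $u^\infty$. The limiting cost is at least

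$$\sum_{i\text{ active}}d\big(u_i^\infty/[W_\infty h^\infty]_i\big).$$

By (6) and Fatou's lemma, each edge is thus a union of supports of columns of $W_\infty$.

Call a column *inner* if it vanishes at $a$ and $b$. Suppose that $W_\infty$ has at most $m-1$ inner columns. Let $T$ be the set of chain indices $j$ for which $e_j$ is a column. Every edge not contained in $T$ must itself be the support of a column. If $T\ne\emptyset$, then $T$ contains at most $|T|-1$ edges, which gives at least $m$ inner columns. Therefore $T=\emptyset$, and there is exactly one inner column per edge.

Call an edge *isolated* in a frame if it is active and the two nearest edges on each side, where present, are inactive. Each edge is isolated in at least $1/32$ of the chain frames. Only its own column can then fit its two rows, because any other column meeting them also meets a silent row. Optimizing the activation leaves the cost

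$$\log\frac{(t\xi+\xi'/t)^2}{4\xi\xi'},$$

where $\xi,\xi'$ are independent and $t>0$ depends only on the column.

Exchange $\xi$ and $\xi'$, and use $(t\xi+\xi'/t)(t\xi'+\xi/t)\ge(\xi+\xi')^2$ together with (1). The expected cost is at least $\mathbb E\delta(\xi,\xi')^2$. This equals $1/(S+1)$, since $\xi/(\xi+\xi')$ has law $\mathrm{Beta}(S/2,S/2)$. Fatou's lemma and (3) now give

$$\liminf\mathcal I\ge\frac{(1-\rho)(K-2)}{32(S+1)}\ge\frac K{256S}>3\rho,$$

contrary to (6).

*Step 3: the limiting dictionary.* By Step 2, at most one column of $W_\infty$ is not inner. Under $O_\theta\oplus I$, the law of $(u_a,u_b)$ averaged over the pair frames is exchangeable. Lemma 2 gives $\mathcal P(\Phi_\infty,W_\infty)\ge0$. Equality requires a column with equal positive entries at $a$ and $b$.

By (6), equality holds and $\mathcal I\to0$. Apply Fatou's lemma to a frame with all edges active. It shows that the closed cone generated by $W_\infty$ contains the whole nonnegative orthant of the chain coordinates. Hence $W_\infty$ spans $\mathcal H_0$. The minimizers eventually have coordinates, and $r\to0$.

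*Step 4: the coordinates vanish exactly.* The expansion (4), restricted to pair frames, gives for small $r$

$$\mathcal P\ge cs^2-C|X|^2-C|\lambda|^2. \tag{7}$$

Consider a silent row $i$ of a chain frame, and let $y=\sum_{j\text{ active}}\phi_{ij}^2$. For small $X$ we have $y\le1/2$. By concavity, the $i$th bracket in (2) is at least

$$\varphi(\Lambda y)-y\varphi(2\Lambda)\ge y\big(2\varphi(\Lambda/2)-\varphi(2\Lambda)\big)=y(\log\Lambda+O(1)).$$

For any two rows other than $\{a,b\}$, some chain frame has one silent and the other active. Summing the corresponding brackets gives

$$\mathcal L\ge c|X|^2\log\Lambda \tag{8}$$

for all small $X$ and large $\Lambda$. In chain frames, $G(0,u)\ge M+\sum_i\log(u_i+1)$, with equality at $X=0$. So (8) also yields $\mathcal A(X)\ge(c\log\Lambda-C)|X|^2$, which proves the first claim of the lemma.

If $|\lambda|\le|X|$ and $\Lambda$ is large, then (6)–(8) force $r=0$. Otherwise, pass to a subsequence with $|\lambda|>|X|$ and $\lambda/|\lambda|\to\lambda^\infty$. We claim that $\mathcal I/|\lambda|^2\to\infty$, which contradicts (6) and (7).

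Take a frame with all edges active. Suppose that, at some sample point, its optimal fit $v\in\mathcal H_\nu$ has $D(u|v)=O(|\lambda|^2)$ along a subsequence. Then $v_i+1=(u_i+1)(1+O(|\lambda|))$ for all $i$. Since $u_a,u_b=O(\Lambda|X|^2)$, we get $v_a,v_b=o(\Lambda|\lambda|)$. Also $v_j/\Lambda\to u_j^\infty$ on the chain.

Dividing the equation of $\mathcal H_\nu$ by $\Lambda|\lambda|$ gives $\sum_j\lambda_j^\infty u_j^\infty=0$. This event has probability zero. Thus $D(u|v)/|\lambda|^2\to\infty$ almost surely, and Fatou's lemma proves the claim. ∎

### C. The Empirical Minimizers

Fix $\Lambda$ so large that Lemma 5 applies and the forms (5) are positive definite. For all small $\eta$, the forms in (4) remain uniformly positive definite. Choose $r_0$, independent of such $\eta$, so that for $r\le r_0$ the mean bound on the cubic remainder is at most a quarter of $\mathcal A+\mathcal B_\theta$.

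By Lemmas 1 and 5, for each sufficiently small $\eta>0$, all TL-NMF solutions have $r<r_0$ with probability tending to one. Uniformly in this region,

$$\frac1N\sum_{n\le N}\big[G(\nu,u_n(\Phi_{\theta,X}))-G(0,u_n(I))\big]=\frac{\langle U_N,X\rangle-2\langle Z_N(\theta),\nu\rangle}{\sqrt N}+\mathcal A(X)+\mathcal B_\theta(\nu)+\mathcal E, \tag{9}$$

where $|\mathcal E|\le Cr^3+o_p(1)r^2$ and

$$Z_N(\theta)=\frac1{\sqrt N}\sum_{n\le N}\frac{\langle\mathbf q_n,c_\theta\rangle z_n}{(p_n+1)^2}.$$

The matrix $U_N$ does not depend on $\theta$. By the central limit theorem over periods, $U_N=O_p(1)$, and $Z_N$ converges in law to a Gaussian linear function $Z$ of $c_\theta$.

Recall that $f_W\ge G(\nu,\cdot)$, with equality for $W=W_s$. Comparing a solution with $(I,W_0)$ in (9) gives $r=O_p(N^{-1/2})$, uniformly over solutions. Define

$$\Psi_N(\theta)=\max_\nu\big[2\langle Z_N(\theta),\nu\rangle-\mathcal B_\theta(\nu)\big],$$

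and let $\Psi_N^\circ$ be the same maximum restricted to $\lambda=0$. Now compare a solution with the competitors $(\Phi_{\theta',X},W_{s'})$ that share its $X$. The terms in $X$ cancel, so its angle $\hat\theta$ satisfies

$$\Psi_N(\hat\theta)\ge\max_\theta\Psi_N^\circ(\theta)-o_p(1). \tag{10}$$

Let $\Theta$ be the closed set of angles within $22.5^\circ$ of a multiple of $90^\circ$. Equivalently, $\Theta=\{|\cos2\theta|\ge|\sin2\theta|\}$. Define $\Psi,\Psi^\circ$ using $Z$ in place of $Z_N$. By (10) and the portmanteau theorem,

$$\liminf_N\Pr(\hat\theta\notin\Theta\text{ for all solutions})\ge\Pr\Big(\max_\Theta\Psi<\max_\theta\Psi^\circ\Big). \tag{11}$$

The event on the right is open in $(Z,\mathcal B)$, whose law is continuous in $\eta$. Its probability is therefore lower semicontinuous in $\eta$.

At $\eta=0$, the $\lambda$-components of $Z$ vanish, because $\mathbf q\,u_j=0$ in every frame. By (5), $\Psi=\Psi^\circ$, and this process has the law of

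$$\theta\mapsto\frac{\langle Z^\circ,c_\theta\rangle^2}{c_\theta^\top Fc_\theta}.$$

It is maximal exactly when $c_\theta$ is parallel to $F^{-1}Z^\circ$. By Lemma 4, the right side of (11) exceeds $0.49$ at $\eta=0$, and hence for all small $\eta>0$. Fix such an $\eta\le1$.

If $\hat\theta\notin\Theta$, the first atom of $O_{\hat\theta}\oplus I$ is more than $22.5^\circ$ from every coordinate axis. Since $X\to0$ in probability, Theorem 1 follows. ∎

### D. Proof of Corollary 1

Use the example with $\alpha=1$ and $\Delta=c_0\min\{1,K/S\}$, so that $\rho\asymp\min\{1,M/S\}$. For any solutions of the two problems,

$$I_S^\bullet-I_S^*=(C_S^\bullet-C_S^*)+(L_S^*-L_S^\bullet)\ge L_S(\Phi^*)-L_S(I).$$

By Lemma 1, the right side is $N\operatorname{av}_nJ_n(O_{\hat\theta}\oplus I)+o_p(N)$.

For $0\le v\le4$, we have $-\varphi''(v)=\mathbb E[\xi^2/(1+v\xi)^2]\ge c$, uniformly in $S$. Each pair frame therefore has $J_n\ge c\beta^2\sin^22\hat\theta$. Since $\sin^22\hat\theta>1/2$ outside $\Theta$, the result follows from (11). ∎

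## Appendix C: Proof of Theorem 2

All constants in this appendix are absolute. By Lemma 1, it suffices to show that every minimizer $(\Phi,W)$ of $R$ has $\Phi$ equal to a signed permutation matrix.

### A. Overfitting in One Frame

The next lemma follows the classical method of Hellinger affinities and local entropy; see [13].

**Lemma 6.** *Let $\hat\Sigma$ be the empirical covariance of $S$ samples from $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. For $\Gamma\succ0$, put*

$$\mathcal Y(\Gamma)=\operatorname{tr}\big((\Sigma^{-1}-\Gamma^{-1})\hat\Sigma\big)+\log\frac{\det\Sigma}{\det\Gamma},\qquad B(\Gamma)=\log\frac{\det\frac12(\Gamma+\Sigma)}{\sqrt{\det\Gamma\det\Sigma}}\ge0.$$

*There is an absolute constant $C_1$ such that, for every linear space $\mathcal V$ of symmetric matrices of dimension at most $k$ and every $S\ge C_1k$,*

$$\mathbb E\sup_{\Gamma\in\mathcal V,\ \Gamma\succ0}\big[\mathcal Y(\Gamma)+B(\Gamma)\big]\le C_1k/S.$$

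*Proof.* By congruence, assume $\Sigma=I$. The Gaussian Hellinger affinity formula gives $\mathbb E\exp(S(\mathcal Y+2B)/4)=1$ for each $\Gamma$.

Fix $t\ge k/S$ and put $\kappa=4e^{2t}$. On $\mathcal V_t=\{\Gamma\in\mathcal V:B\le t\}$, all eigenvalues lie in $[1/\kappa,\kappa]$, and (1) gives $|\Gamma-I|\le3\kappa\sqrt t$. So $\mathcal V_t$ has a net of radius $\varepsilon=c\sqrt t\,\kappa^{-3}$ with at most $e^{Ck(1+t)}$ points.

On the convex hull of $\mathcal V_t$, the gradient of $\mathbb E\mathcal Y+2B$ is $-\Gamma^{-2}(\Gamma+I)^{-1}(\Gamma-I)$. Its norm is at most $3\kappa^3\sqrt t$.

The centered part of $\mathcal Y$ is $\operatorname{tr}((I-\Gamma^{-1})(\hat\Sigma-I))$. By the Hanson–Wright inequality [14, Theorem 6.2.1], its increment between $\Gamma,\Gamma'\in\mathcal V_t$ exceeds

$$C\kappa^2|\Gamma-\Gamma'|\big(\sqrt{x/S}+x/S\big)$$

in absolute value with probability at most $2e^{-x}$. Inside one ball of the net, chain over nets of radius $2^{-j}\varepsilon$ and size at most $(3\cdot2^j)^k$, taking $x=CjSt$ at level $j\ge1$. The oscillation is at most $C\kappa^2\varepsilon(\sqrt t+t)$, except with probability $e^{-St}$.

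For small $c$, the total oscillation of $\mathcal Y+2B$ on the ball is then at most $t/4$. Markov's inequality at the net points gives

$$\Pr\Big(\sup_{\mathcal V_t}(\mathcal Y+2B)\ge t/2\Big)\le e^{Ck(1+t)}\big(e^{-St}+e^{-St/16}\big)\le2e^{-St/32},$$

provided that $S\ge C'k$ and $t\ge C'k/S$.

Suppose $\mathcal Y+B>y>0$ at some $\Gamma$. Let $t=2^jy$, with $j\ge0$ minimal such that $B(\Gamma)\le t$. Then $\mathcal Y+2B\ge t/2$ at $\Gamma$. For $y\ge C'k/S$, the supremum in the lemma thus exceeds $y$ with probability at most $\sum_{j\ge0}2e^{-2^jSy/32}$. Integrating this tail completes the proof. ∎

### B. Localization

Let $(\Phi,W)$ minimize $R$. In frame $n$, let $u'=u_n(\Phi)$, and let $\hat h$ be a measurable minimizer of $\ell(u',Wh)$. Put

$$\hat a=W\hat h+1,\qquad \bar a=\bar v_n+1,\qquad \varepsilon_n=\mathbb Ef_W(u')-\ell(\bar v_n,\bar v_n)+3C_1K/S.$$

The true parameters are feasible, so $\bar\varepsilon:=\operatorname{av}_n\varepsilon_n\le3C_1K/S$.

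Add independent $\mathcal N(0,I)$ noise to the transformed samples. Their covariance becomes $\Sigma=\Phi\operatorname{Diag}(\bar a)\Phi^\top$. Their empirical covariance has conditional mean $\Phi\Sigma_{n,S}\Phi^\top+I$. The supremum in Lemma 6 is convex in $\hat\Sigma$, so the lemma also holds with this conditional mean in place of $\hat\Sigma$.

For a fixed $i$, apply it to the span of $I$, $e_ie_i^\top$ and the diagonal matrices formed from the columns of $W$. This space has dimension at most $3K$. Evaluate first at $\operatorname{Diag}(\hat a)$, and then at the same matrix with $\hat a_i$ replaced by $u'_i+1$. This gives

$$\mathbb EB(\operatorname{Diag}\hat a)\le\varepsilon_n,\qquad \mathbb E\,d\big((u'_i+1)/\hat a_i\big)\le\varepsilon_n. \tag{12}$$

The Golden–Thompson inequality [15] states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$. Together with $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$, it yields

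$$\log\det(\operatorname{Diag}\hat a+\Sigma)\ge\sum_{i,j}\phi_{ij}^2\log(\hat a_i+\bar a_j).$$

By (1) and (12),

$$\sum_{i,j}\phi_{ij}^2\,\mathbb E\delta(\hat a_i,\bar a_j)^2\le2\varepsilon_n. \tag{13}$$

For each $i$, let $\pi(i)$ minimize $\operatorname{av}_n\mathbb E\delta(\hat a_i,\bar a_j)^2$ over $j$. By the triangle inequality, this quantity is at least $\Delta/4$ for every other $j$. Thus, if $C_0$ is large,

$$\sum_i\sum_{j\ne\pi(i)}\phi_{ij}^2\le8\bar\varepsilon/\Delta\le1/4.$$

In particular $\phi_{i\pi(i)}^2\ge3/4$, so $\pi$ is a permutation. After relabeling the rows of $\Phi$ and $W$, and using (13) again,

$$\sum_{i\ne j}\phi_{ij}^2\le\tfrac14,\qquad \mathbb E\delta(\hat a_i,\bar a_i)^2\le3\varepsilon_n. \tag{14}$$

### C. A Coupling

It remains to exclude a small bias. Fix a frame and order the indices so that $\bar v_1\ge\dots\ge\bar v_M$. Let $\Sigma'=\Phi\operatorname{Diag}(\bar v)\Phi^\top$. Under $\mathcal N(0,\Sigma')$, let $\omega_i$ be the conditional variance of coordinate $i$ given the preceding coordinates. We claim that

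$$\omega_i\ge\tfrac34\bar v_i,\qquad (\bar v_i-\omega_i)_+\le\tfrac43\sum_j\phi_{ij}^2(\bar v_i-\bar v_j)_+. \tag{15}$$

Indeed, the leading $i\times i$ block of $\Sigma'$ dominates $\bar v_i(I-E)$, where

$$E_{kl}=\sum_{j>i}\phi_{kj}\phi_{lj}(1-\bar v_j/\bar v_i),\qquad k,l\le i.$$

By (14), $0\preceq E\preceq I/4$. Hence $\bar v_i/\omega_i\le[(I-E)^{-1}]_{ii}\le1+\frac43E_{ii}$, which proves (15).

Let $x_i\in\mathbb R^S$ collect the realizations of transformed coordinate $i$, and put $\mu_i=\Sigma'_{ii}-\omega_i$.

**Lemma 7.** *On an extension of the probability space, $u'_i=\omega_i\xi_i+\zeta_i$, where the $\xi_i$ are independent and $\zeta_i\ge0$. Moreover, $\bar\zeta_i=\mathbb E[\zeta_i\mid x]$ has mean $\mu_i$ and $L^2$ norm at most $C\mu_i$.*

*Proof.* Given $x_1,\dots,x_{i-1}$, the vector $x_i$ has law $\mathcal N(g_i,\omega_iI)$, where $g_i\sim\mathcal N(0,\mu_iI)$. So $y=|x_i|^2/\omega_i$ is conditionally noncentral chi-square with parameter $\lambda=|g_i|^2/\omega_i$.

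Such a variable can be written as $\chi_S^2+\chi_{2k}^2$ with independent summands, where $k$ is Poisson with mean $\lambda/2$. Draw this decomposition from its conditional law given $(\lambda,y)$, using fresh randomness for each $i$. Set $\xi_i=\chi_S^2/S$ and $\zeta_i=\omega_i\chi_{2k}^2/S$. Then $\xi_i$ is independent of $(x_j,\xi_j)_{j<i}$, and $\mathbb E\zeta_i=\mu_i$.

Given $(\lambda,y)$, the law of $k$ is proportional to $(\lambda y/4)^k/(k!\,\Gamma(k+S/2))$. Under this law $k(k+S/2-1)$ has mean $\lambda y/4$, so $k$ has mean at most $\lambda y/(2S)$. Therefore

$$\bar\zeta_i=u'_i\,\mathbb E\Big[\frac{2k}{S+2k}\,\Big|\,x\Big]\le\min\Big\{u'_i,\ \frac{|g_i|^2}S\Big(\frac{u'_i}{\omega_i}\Big)^2\Big\}.$$

The variable $u'_i$ has the law of $(\omega_i+\mu_i)\xi$, and each moment of $\xi$ is bounded uniformly in $S$. If $\mu_i>\omega_i$, use the first bound. Otherwise, use the second with Hölder's inequality. ∎

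### D. Comparison with the True Transform

The vector $u=(\bar v_i\xi_i)_i$ has the law of $u_n(I)$. Since $f_W(u)\le\ell(u,W\hat h)$ and $\hat a$ is a function of $x$,

$$\mathbb E[f_W(u')-f_W(u)]\ge\sum_i\mathbb E\frac{u'_i-u_i}{\hat a_i}=\sum_i\mathbb E\frac{t_i}{\hat a_i}-\sum_i(\bar v_i-\omega_i)_+\,\mathbb E\frac{\xi_i}{\hat a_i}. \tag{16}$$

Here $t_i=(\omega_i-\bar v_i)_+\xi_i+\bar\zeta_i$ is nonnegative. By Lemma 7, its $L^2$ norm is at most $C\,\mathbb Et_i$.

Write $\delta_i=\delta(\hat a_i,\bar a_i)$. From $\bar a_i/\hat a_i\ge1-2\delta_i$, the Cauchy–Schwarz inequality and (14),

$$\mathbb E[t_i/\hat a_i]\ge(1-C\sqrt{\varepsilon_n})_+\,\mathbb Et_i/\bar a_i. \tag{17}$$

For the other sum, put $r_i=(u'_i+1)/\hat a_i$. By (15), $\xi_i\bar a_i/\hat a_i\le\xi_i+\frac43r_i$. We also have $r_i\le2d(r_i)+2$ and $\bar a_i/\hat a_i\le1+\delta_i(1+\bar a_i/\hat a_i)$. Combining these gives

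$$\xi_i\bar a_i/\hat a_i\le\xi_i+\delta_i(2\xi_i+3)+3d(r_i).$$

By (12) and (14),

$$\mathbb E[\xi_i\bar a_i/\hat a_i]\le1+C\sqrt{\varepsilon_n}+3\varepsilon_n. \tag{18}$$

Set $\delta_{ij}=\delta(\bar a_i,\bar a_j)$ and $A=\sum_i(\bar v_i-\omega_i)_+/\bar a_i$. By (15), $A\le\frac83\sum_{i\ne j}\phi_{ij}^2\delta_{ij}$. Since $(\phi_{ij}^2)$ is doubly stochastic,

$$\sum_i\frac{\mathbb Et_i}{\bar a_i}-A=\sum_{i,j}\phi_{ij}^2\Big(\frac{\bar a_j}{\bar a_i}-1\Big)=\sum_{i,j}\phi_{ij}^2\,d\Big(\frac{\bar a_j}{\bar a_i}\Big)\ge\frac12\sum_{i\ne j}\phi_{ij}^2\delta_{ij}^2.$$

Substituting (17) and (18) into (16), and using $\delta_{ij}\le1$, we obtain

$$\mathbb E[f_W(u')-f_W(u)]\ge\sum_{i\ne j}\phi_{ij}^2\Big(\tfrac12\delta_{ij}^2-C\delta_{ij}\sqrt{\varepsilon_n}-C\varepsilon_n\Big)\ge\sum_{i\ne j}\phi_{ij}^2\Big(\tfrac14\delta_{ij}^2-C'\varepsilon_n\Big).$$

This inequality does not depend on the ordering chosen for the frame. Averaging over a period gives

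$$0\ge R(\Phi,W)-R(I,W)\ge\Big(\frac\Delta4-\frac{3C'C_1K}S\Big)\sum_{i\ne j}\phi_{ij}^2.$$

For large $C_0$ the coefficient is positive, so $\Phi$ is diagonal. This proves Theorem 2. ∎
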